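# Optimal Averaging of Cross-Validation Bandwidths for Divide-and-Conquer Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned cross-validation selects the bandwidth of a kernel density estimator by averaging cross-validation bandwidths computed on groups of the data. Existing theory for its permuted and bagged versions gives a relative error of order $n^{-2/11}$. We find the best rate that any such averaging can achieve. Suppose that the squared group sizes sum to at most $B$, where $n\le B\le n^2$, and that the density has Sobolev smoothness $s>9/4$. The minimax relative error among all sums of within-group statistics is then of order $B^{-(2s-4)/(4s+1)}+n^{-1/2}$, and an explicit combination of ordinary cross-validation bandwidths attains it. For $s\le3$ it suffices to average fourth powers, which improves $n^{-2/11}$ to $n^{-4/13}$ when $s=3$. The construction rests on a moment expansion of the cross-validation bandwidth whose form depends on neither the kernel nor the density. We also extend the variance theorem of Bhattacharya and Hart to all diverging group sizes. An additional term appears, which shows that their restriction on the number of groups is sharp and corrects a later formula for bagged bandwidths.

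## 1 Introduction

Least squares cross-validation (CV) uses every pair of observations, yet its relative error as an estimator of the optimal bandwidth is of order $n^{-1/10}$ (Hall and Marron, 1987; Scott and Terrell, 1987). Dividing the data into groups reduces both the cost and the error. Marron (1987) introduced this idea as partitioned cross-validation (PCV), and Hall and Robinson (2009) studied the related method of bagging.

Bhattacharya and Hart (2016), henceforth BH, average rescaled CV bandwidths over $N$ random partitions into $p$ groups. Their Theorem 1 evaluates a formal approximation to the bias. Their Theorem 2 states that repeated partitioning multiplies the variance by $1/N+(N-1)/(Np)$, provided that $p\to\infty$ and $p=o(n^{4/9})$. The resulting rates are $n^{-1/6}$ for one partition and $n^{-2/11}$ for many. Barreiro-Ures, Cao, Francisco-Fernández and Hart (2021) identify the bias constant as the mean of a limit distribution. They also state the variance formula for bagging with no corresponding restriction on the group size. Their formulas lead to the same rate, $n^{-2/11}$.

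Faster rates are known for selectors that work with the whole sample. Indirect cross-validation attains $n^{-1/4}$ (Savchuk, Hart and Sheather, 2010). The selectors of Chiu (1991) and Hall, Sheather, Jones and Marron (1991) attain $n^{-1/2}$ for smooth densities, and Fan and Marron (1992) found the best constant at that rate. Lower bounds under limited smoothness go back to Bickel and Ritov (1988) and Hall and Marron (1991). These results do not say how much accuracy must be lost when one only averages statistics computed within groups.

We answer that question with matching upper and lower bounds (Theorems 3 and 4). The upper bound needs the actual moments of the CV minimizer, which Theorem 1 provides. It shows that the leading relative bias is always $-3/2$ times the relative variance, and that two orders of bias can be removed without estimating any functional of the density. Theorem 2 gives the variance of the averaged bandwidth for all $N$ and $p$.

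Two of our devices are borrowed. Extrapolation in the subsample size was used for the bootstrap by Bickel and Yahav (1988) and for bandwidths by Wang and Lindsay (2015). Our lower bound combines perturbations like those of Bickel and Ritov (1988) with a projection of the likelihood ratio, as in the low-degree method (Kunisky, Wein and Bandeira, 2022). Szabó, van der Vaart, Vuursteen and van Zanten (2023) prove related limits for combining test statistics from independent studies.

## 2 Methodology

### 2.1 Partitioned cross-validation

Let $X_1,\ldots,X_n$ be independent with density $f$. Throughout, the kernel $K$ is a symmetric probability density in the Schwartz class, for example the Gaussian, with variance $\sigma_K^2$. We write $R(g)=\int g^2$ and $g_h(x)=g(x/h)/h$, and $\varphi_g$ denotes the Fourier transform of $g$.

For a sample of size $m$, let $\hat f_h$ be the kernel estimator and $\hat f_h^{\,i}$ its version without $X_i$. Let $h_{m,0}$ minimize $M(h)=E\int(\hat f_h-f)^2$ over $h>0$. The CV bandwidth $\hat b_m$ is the smallest global minimizer of
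$$
CV(h)=\int\hat f_h^2-\frac2m\sum_{i=1}^m\hat f_h^{\,i}(X_i),\qquad m^{-1}\le h\le m .
$$

Put $\nu(d\xi)=|\varphi_f(\xi)|^2d\xi/(2\pi)$, so that $f$ belongs to the Sobolev space $H^s$ when $\int(1+\xi^2)^sd\nu<\infty$. For $s>2$ and a fixed $L$, let $\mathcal F_s$ be the set of densities with
$$
\int(1+\xi^2)^s\,d\nu\le L,\qquad R(f'')\ge 1/L .
$$
Our remainders involve
$$
\eta_m=m^{-2/5}+\int\xi^4\min(1,m^{-2/5}\xi^2)\,d\nu .
$$
This tends to zero for every $f\in H^2$, and it is $O(m^{-\min(2,\,2s-4)/5})$ uniformly on $\mathcal F_s$.

Let $V$ be the function with $\varphi_V(\xi)=\xi\varphi_K'(\xi)\{1-\varphi_K(\xi)\}$, which is the function $V$ of BH. Define
$$
D=\left\{\frac{R(K)}{\sigma_K^4R(f'')}\right\}^{1/5},\qquad
v_m=\frac{8R(V)R(f)}{25R(K)^2}\,h_{m,0},\qquad
w_m=\frac{64\int V(V*V)\int f^3}{125R(K)^3}\,h_{m,0}^2 .
$$
Then $h_{m,0}\sim Dm^{-1/5}$ and $v_m\sim Am^{-1/5}$, where $A=8R(V)R(f)D/\{25R(K)^2\}$.

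**Theorem 1.** *Let $f\in H^2$. For every real $\gamma$, as $m\to\infty$,*
$$
E\left(\frac{\hat b_m}{h_{m,0}}\right)^{\gamma}
=1+\frac{\gamma(\gamma-4)}2v_m+\gamma(\gamma-3)(\gamma-8)\left\{\frac{w_m}6+\frac{\gamma-13}8v_m^2\right\}+O(m^{-1/5}\eta_m). \tag{1}
$$
*The remainder is uniform on each $\mathcal F_s$.*

The cases $\gamma=1,2$ give $\operatorname{Var}(\hat b_m/h_{m,0})\sim v_m$ and
$$
E\hat b_m=h_{m,0}-\tfrac32AD\,m^{-2/5}+o(m^{-2/5}).
$$
BH assume an expansion of this form after their Theorem 1. Here it is proved assuming only $f\in H^2$. For standard normal $K$ and $f$, the constant $\frac32AD$ is $0.182$, in agreement with Table 1 of Barreiro-Ures et al. (2021).

### 2.2 Using any number of partitions

Let $pm\le n$. Draw $N$ independent random permutations of the data, and take from each its first $p$ consecutive groups of size $m$. For a statistic $T$ of $m$ observations, let $\overline T$ be its average over these $Np$ groups. The usual selector is
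$$
\bar h_N=(m/n)^{1/5}\,\overline{\hat b_m}.
$$
This is permuted PCV when $pm=n$, and bagging when $p=1$.

The function $f_{4,m}=-2\sigma_K^{-4}h_{m,0}^{-4}\,V_{h_{m,0}}*f$ is a smoothed fourth derivative of $f$. Put
$$
\tau_m^2=\frac{4\operatorname{Var}f_{4,m}(X_1)}{25R(f'')^2},\qquad
\tau^2=\frac{4\operatorname{Var}f^{(4)}(X_1)}{25R(f'')^2},
$$
the latter when it is defined. The constant $\tau^2$ is the information bound of Fan and Marron (1992).

**Theorem 2.** *Suppose that $f\in H^3$, or that $f$ has four bounded continuous derivatives. Let $m\to\infty$, with $N\ge1$ and $1\le p\le n/m$ varying arbitrarily. Then $\liminf\tau_m>0$ and*
$$
\frac{\operatorname{Var}(\bar h_N)}{h_{n,0}^2}\sim Am^{-1/5}\left\{\frac1{Np}+\frac{N-1}N\,\frac{m^2}{n^2}\right\}+\frac{\tau_m^2}n. \tag{2}
$$
*In particular, when $pm=n$,*
$$
\frac{\operatorname{Var}(\bar h_N)}{\operatorname{Var}(\bar h_1)}\sim\frac1N+\frac{N-1}{Np}+\frac{\tau_m^2}{Am^{4/5}}. \tag{3}
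$$
*If $f\in H^4$, or if $f$ has four bounded continuous derivatives, then $\tau_m\to\tau$.*

Under the conditions that BH place on $f$, the conclusion of their Theorem 2 therefore holds if and only if $\min(N,p)=o(m^{4/5})$. For $N\ge p$ this is exactly $p=o(n^{4/9})$. For fixed $N$ it is no restriction.

Equation (7) of Barreiro-Ures et al. (2021) is (2) with $p=1$ and without the last term. That term cannot be dropped. For normal $f$, $N=n$ and $m\asymp n^{1/2}$, their formula gives a relative variance of order $n^{-11/10}$, whereas the true value is asymptotic to $\tau^2/n$.

### 2.3 Removing the bias

The term of order $m^{-1/5}$ in (1) vanishes at $\gamma=4$, whatever $K$ and $f$ may be. This suggests the fourth-power mean
$$
h_N^*=(m/n)^{1/5}\left(\overline{\hat b_m^4}\right)^{1/4},
$$
which uses the same CV bandwidths as $\bar h_N$.

To exploit more smoothness, define
$$
\Psi(x,y,z)=\frac1{144}\left(384x+388\frac{x^2}y-645\frac{xy}z+17\frac{x^3}{yz}\right).
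$$
When $\Psi$ is applied to three independent CV bandwidths, the terms in $v_m$, $w_m$ and $v_m^2$ cancel from its expectation.

Let $d=\lceil2s-4\rceil$ and $m=3dk$ for an integer $k$. Within a group, let $\Psi_j$ be $\Psi$ evaluated at the CV bandwidths of the first three consecutive blocks of length $jk$, for $j=1,\ldots,d$. The corrected selector is $\tilde h_N=\overline T$, where
$$
T=\sum_{j=1}^dc_j\left(\frac{jk}n\right)^{1/5}\Psi_j,\qquad
c_j=\prod_{1\le i\le d,\ i\ne j}\frac{(k/n)^{1/5}-i^{-1/5}}{j^{-1/5}-i^{-1/5}}. \tag{4}
$$
Each group thus reports one number, computed from $3d$ ordinary CV bandwidths.

**Theorem 3.** *Let $s>2$ and $B=Npm^2$. There are constants $C$ and $m_0$, depending only on $s$, $L$ and $K$, such that for $m\ge m_0$,*
$$
\sup_{f\in\mathcal F_s}E\left(\frac{\tilde h_N}{h_{n,0}}-1\right)^2\le C\left\{m^{-(4s-8)/5}+\frac{m^{9/5}}{\min(B,n^2)}+\frac1n\right\}. \tag{5}
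$$
*If $s\le3$, the same bound holds for $h_N^*$. If $s>17/4$ and the first two terms in braces are $o(n^{-1})$, then for each $f\in\mathcal F_s$,*
$$
\sqrt n\left(\frac{\tilde h_N}{h_{n,0}}-1\right)\xrightarrow{\mathcal D}N(0,\tau^2),\qquad nE\left(\frac{\tilde h_N}{h_{n,0}}-1\right)^2\to\tau^2 .
$$

Table 1 lists the resulting rates when $p=\lfloor n/m\rfloor$. In its last three rows we take $m\asymp n^{5/(4s-4)}$ for $N=1$ and $m\asymp n^{10/(4s+1)}$ for $N=p$.

| Selector | $N=1$ | $N=p$ |
|---|---|---|
| $\bar h_N$ (BH) | $n^{-1/6}$ | $n^{-2/11}$ |
| $h_N^*$, $s=3$ | $n^{-1/4}$ | $n^{-4/13}$ |
| $\tilde h_N$, $s=4$ | $n^{-1/3}$ | $n^{-8/17}$ |
| $\tilde h_N$, $s\ge17/4$ | $n^{-(s-2)/(2s-2)}$ | $n^{-1/2}$ |

*Table 1. Rates for the root mean squared relative error.*

### 2.4 The best possible average

A direct evaluation of the CV criterion on all groups takes of order $Npm^2$ operations. We now allow arbitrary groups and statistics at the same cost. Let $\mathcal A(B)$ consist of all selectors
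$$
S=\sum_jT_j(X_i:i\in I_j),\qquad I_j\subset\{1,\ldots,n\},\qquad\sum_j|I_j|^2\le B .
$$
The groups may overlap and differ in size, and the $T_j$ may be any real measurable functions. Both may be chosen at random, independently of the data. The class contains $\bar h_N$ and $\tilde h_N$ when $Npm^2\le B$, and $\mathcal A(n^2)$ contains every selector.

**Theorem 4.** *Let $s>9/4$ and let $L$ be sufficiently large. As $n\to\infty$, uniformly in $n\le B\le n^2$,*
$$
\inf_{S\in\mathcal A(B)}\ \sup_{f\in\mathcal F_s}E\left(\frac S{h_{n,0}}-1\right)^2\asymp B^{-(4s-8)/(4s+1)}+\frac1n. \tag{6}
$$
*The rate is attained by $\tilde h_N$ with $m\asymp B^{5/(4s+1)}$ and $Npm^2\asymp B$.*

At $B=n^2$ this is the familiar rate for unrestricted selectors, so no method can improve the last three entries in the final column of Table 1. For $s\ge17/4$, root-$n$ accuracy is possible exactly when $B$ is at least of order $n^{(4s+1)/(4s-8)}$. This exponent decreases to one as $s$ grows.

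For comparison, let $f$ be normal and $m\to\infty$. Theorems 1 and 2 show that the mean squared relative error of $\bar h_N$ is at least of order $m^{-2/5}+m^{9/5}/B$, and hence at least of order $B^{-2/11}$. The arithmetic mean is therefore suboptimal for every $s>5/2$.

## 3 Concluding remarks

The rate $n^{-2/11}$ comes from taking an arithmetic mean of the group bandwidths. Combined differently, ordinary CV bandwidths attain the best rate available to any average of group statistics with the same cost.

The results have some limitations. We assume a smoother kernel than BH do, and we minimize $CV$ over $[m^{-1},m]$. The optimal group size depends on $s$, and we have not studied adaptation. The lower bound concerns sums of scalar group statistics, so it does not restrict methods that pool binned counts or other vector summaries. Finally, the analysis is asymptotic. The weights in (4) can be large, and we make no claim about the performance of $\tilde h_N$ in moderate samples.

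## 4 Appendix A

We first fix notation and state three lemmas, which are proved in Appendix B. Write
$$
\epsilon=m^{-1/5},\qquad b=h_{m,0},\qquad Y=\hat b_m/b,\qquad\eta=\eta_m,\qquad r=2s-4 .
$$
Order terms refer to large $m$. Unless otherwise stated, they hold for each $f\in H^2$ and uniformly on $\mathcal F_s$. In both cases $f$, $f'$ and $\int|\varphi_f|$ are bounded. Let $\|u\|_f^2=\int u^2f$. For a statistic $T$ of $m$ observations, put
$$
\pi[T](x)=\sum_{i=1}^m\{E(T\mid X_i=x)-ET\}.
$$

Call a sequence *regular* if, uniformly on $\mathcal F_s$, it equals $P_f(\epsilon)+O(\epsilon^r)$, where $P_f$ is a polynomial of degree less than $r$ whose coefficients are bounded and free of $m$. Sums and products of regular sequences are regular. By Taylor's theorem, so are smooth functions of regular sequences that stay in a compact subset of the function's domain.

Let $\mathcal Dg(u)=-\{ug(u)\}'$. Then $h\partial_hg_h=(\mathcal Dg)_h$ and $\varphi_{\mathcal Dg}(\xi)=\xi\varphi_g'(\xi)$. With $\Gamma=(1-m^{-1})K*K-2K$,
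$$
CV(h)=\frac{R(K)}{mh}+\frac1{m(m-1)}\sum_{i\ne j}\Gamma_h(X_i-X_j),\qquad M(h)=E\,CV(h)+R(f). \tag{7}
$$
Put $J=-\mathcal D\Gamma/R(K)=\{2V+m^{-1}\mathcal D(K*K)\}/R(K)$. At $h=x\epsilon$, define
$$
\mu(x)=\frac{mh^2M'(h)}{R(K)}=-1-mh\int\varphi_J(h\xi)\,d\nu. \tag{8}
$$

**Lemma 1.** *(a) Uniformly in $h>0$, $M(h)\asymp M_0(h):=(mh)^{-1}+\min(h^4,1)$. On compact subsets of $(0,\infty)$, the difference $\mu(x)-\{(x/D)^5-1\}$ and each of its derivatives are $O(\eta)$. The minimizer $b$ is unique, and $b/\epsilon=D+O(\eta)$.*

*(b) For $|z|\le1/2$, let $t(z)\in[1/2,2]$ solve $\mu(bt(z)/\epsilon)=z$. Then $t(0)=1$, and the difference $t(z)-(1+z)^{1/5}$ and each of its derivatives are $O(\eta)$.*

*(c) The sequences $b/\epsilon$ and $t^{(j)}(0)$ are regular.*

For an even function $g$, define
$$
U(g)=\frac1{m-1}\sum_{i\ne j}g\left(\frac{X_i-X_j}b\right),\qquad G[g](x)=mE\,g\left(\frac{x-X_1}b\right).
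$$
Let $J^z(u)=J(u/t(z))$ and $Z(z)=U(J^z)-EU(J^z)$. By (7) and (8),
$$
mh^2CV'(h)/R(K)=z-Z(z)\quad\text{at }h=bt(z). \tag{9}
$$

Each kernel $g=\partial_z^jJ^z$ is a linear combination, with bounded coefficients, of the functions $\mathcal D^iV$ and $m^{-1}\mathcal D^{i+1}(K*K)$, $i\le j$. At $z=0$ the coefficients are regular. Since $\varphi_V(\xi)=-\sigma_K^4\xi^4/2+O(\xi^6)$, the moments of $\mathcal D^iV$ of orders $0$ to $3$ vanish. Thus $|\varphi_g(\xi)|\le C\min(\xi^4,1)+C/m$, and Parseval's identity gives
$$
EU(g)=O(1),\qquad\|G[g]\|_2=O(\Lambda),\qquad\Lambda^2:=1+\epsilon^{-8}\int\min(\epsilon^8\xi^8,1)\,d\nu\le\epsilon^{-4}\eta. \tag{10}
$$

**Lemma 2.** *For each real $\gamma$, integer $k\ge0$ and $q\ge2$,*
$$
Y^\gamma=1+\sum_{j=1}^k\frac1{j!}\,\partial_z^{j-1}\left[\{t(z)^\gamma\}'Z(z)^j\right]_{z=0}+\rho_k,\qquad\|\rho_k\|_q=O(\epsilon^{(k+1)/2}).
$$

**Lemma 3.** *Let $g_1,\ldots,g_k$ be kernels of the form $\partial_z^jJ^z|_{z=0}$, and let $U_i=U(g_i)$.*

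*(a) The joint cumulant of $U_1,\ldots,U_k$ is $O(\epsilon^{k-1}+\epsilon^5)$. For $k=2$ and $k=3$ it equals, respectively,*
$$
2bR(f)\int g_1g_2+O(\epsilon\eta)\qquad\text{and}\qquad8b^2\int f^3\int g_1(g_2*g_3)+O(\epsilon\eta).
$$

*(b) The sequence $E(U_1\cdots U_k)$ is regular.*

*(c) In the norm $\|\cdot\|_f$,*
$$
\pi[U_1\cdots U_k]=2\sum_i\{G[g_i]-EU_i\}\prod_{j\ne i}EU_j+O(\epsilon\Lambda).
$$
*If $f^{(4)}$ is bounded and continuous, the remainder is $O(\epsilon)$.*

**Proof of Theorem 1.** A change of variables gives
$$
R(J^z)=t(z)R(J),\qquad\int J^z(J^z*J^z)=t(z)^2\int J(J*J).
$$
We express moments through cumulants and use Lemma 3(a), noting that $\eta\ge\epsilon^2$. Up to errors $O(\epsilon\eta)$,
$$
EZ^2=25v_mt,\qquad EZ^3=125w_mt^2,\qquad EZ^4=3(25v_m)^2t^2,\qquad EZ^5=0 .
$$
These relations hold at $z=0$. By multilinearity they also hold for each $z$-derivative at $z=0$.

Take expectations in Lemma 2 with $k=5$, so that $E\rho_5=O(\epsilon^3)$. By Lemma 1(b), replacing $t(z)$ with $(1+z)^{1/5}$ costs a further $O(\epsilon\eta)$. After this replacement, $(t^\gamma)'t^i=(\gamma/5)(1+z)^{(\gamma+i-5)/5}$. The term $j=1$ has mean zero, and the terms $j=2,3,4$ contribute
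$$
\frac{v_m}2\gamma(\gamma-4),\qquad\frac{w_m}6\gamma(\gamma-3)(\gamma-8),\qquad\frac{v_m^2}8\gamma(\gamma-3)(\gamma-8)(\gamma-13).
$$
This proves (1). ∎

**Proof of Theorem 2.** Both hypotheses imply $f\in H^2$. Indeed, if $f^{(4)}$ is bounded, every Gaussian mollification $u$ of $f$ satisfies $R(u'')=\int uu^{(4)}\le\|f^{(4)}\|_\infty$, and Fatou's lemma applies to the Fourier transforms.

We begin with a general identity. Let $T$ be a square integrable statistic of $m$ observations. Let $\sigma_j^2$ be the total variance of the terms of order $j$ in the Hoeffding (1948) decomposition of its symmetrization. Then $\sum_j\sigma_j^2\le\operatorname{Var}T$ and $\sigma_1^2=\|\pi[T]\|_f^2/m$.

The average over one permutation has variance $\operatorname{Var}(T)/p$. Given the data, the $N$ such averages are independent, and their common mean is the complete U-statistic with kernel $T$. Hence
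$$
\operatorname{Var}\overline T=\frac{\operatorname{Var}T}{Np}+\frac{N-1}N\left\{\frac{\|\pi[T]\|_f^2}n+\sum_{j\ge2}\sigma_j^2\binom mj\Big/\binom nj\right\}. \tag{11}
$$
The ratios of binomial coefficients in (11) are at most $m^2/n^2$.

Next we compute $\pi[Y^\gamma]$. Apply Lemma 2 with $k=11$, so that $\|\pi[\rho_{11}]\|_f\le m\|\rho_{11}\|_2=O(\epsilon)$. By Lemma 3(c), the leading part of $\pi$ for a polynomial in the $U_i$ is determined by its gradient at $(EU_i)$. The terms with $j\ge2$ in Lemma 2 are homogeneous of degree $j$ in the centered variables, so their gradient there is zero. Therefore
$$
\pi[Y^\gamma]=2\gamma t'(0)\{G[J]-EU(J)\}+O(\epsilon\Lambda),
$$
which has norm $O(\Lambda)$. Now $G[J]=-mb^5\sigma_K^4f_{4,m}/R(K)+O(\epsilon)$, and Lemma 1 yields
$$
\pi[Y^\gamma]=-\frac{2\gamma\{1+O(\eta)\}}{5R(f'')}\{f_{4,m}-Ef_{4,m}(X_1)\}+O(\epsilon\Lambda). \tag{12}
$$
Formula (12) holds for every $f\in H^2$ and uniformly on $\mathcal F_s$.

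If $f\in H^3$, then $\epsilon^2\Lambda^2\le\epsilon^2+\int\xi^6\min(\epsilon^2\xi^2,1)\,d\nu\to0$. If $f^{(4)}$ is bounded and continuous, the remainder in (12) is $O(\epsilon)$. In either case $\|\pi[Y]\|_f=\tau_m\{1+o(1)\}+o(1)$.

Suppose that $\tau_m\to0$ along a subsequence. We have $Ef_{4,m}(X_1)\to R(f'')$, and $f_{4,m}\to f^{(4)}$ as distributions. It follows that $f^{(4)}=R(f'')$ on the open set $\{f>0\}$. By integrability, each component $(x_0,x_1)$ of this set is bounded. Since $f$ is nonnegative and $C^2$, on that component
$$
f(x)=R(f'')(x-x_0)^2(x-x_1)^2/24 .
$$
Then $f''(x_1)>0$, and continuity of $f''$ forces another component of the same length to begin at $x_1$. Repeating this contradicts $\int f=1$. Thus $\liminf\tau_m>0$ and $\|\pi[Y]\|_f\sim\tau_m$.

Now take $T=Y$ in (11). Theorem 1 gives $\operatorname{Var}Y\sim A\epsilon$, and (10) gives $\sigma_1^2=O(\Lambda^2/m)=o(\epsilon)$. Lemma 2 with $k=1$ gives $\sum_{j\ge3}\sigma_j^2\le E\rho_1^2=O(\epsilon^2)$. Since $Y$ is symmetric, it follows that $\sigma_2^2\sim A\epsilon$.

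We also have $\tau_m^2/(Nn)=o\{\epsilon/(Np)\}$ and $(m/n)^{1/5}b\sim h_{n,0}$. So (11) gives (2). For $N=1$ the last term of (2) is negligible, and (3) follows.

Finally, $f_{4,m}\to f^{(4)}$ in $L^2$ if $f\in H^4$. The convergence is bounded and pointwise if $f^{(4)}$ is bounded and continuous. In both cases $\tau_m\to\tau$. ∎

**Proof of Theorem 3.** We first bound the bias. Let $x,y,z$ be independent copies of $Y$. By (1), each monomial in $\Psi$ has expectation $1+a_1v_m+a_2w_m+a_3v_m^2+O(\epsilon\eta)$, with the following coefficients.

| Monomial | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $x$ | $-3/2$ | $7/3$ | $-21$ |
| $x^2/y$ | $1/2$ | $-4$ | $83/2$ |
| $xy/z$ | $-1/2$ | $-4/3$ | $63/4$ |
| $x^3/(yz)$ | $7/2$ | $-12$ | $499/4$ |

The weights $(384,388,-645,17)/144$ sum to one and annihilate each column. Let $\beta_l$ be the mean of $\Psi$ at three independent copies of $\hat b_l$. Since $\Psi$ is homogeneous of degree one,
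$$
\beta_l=h_{l,0}\{1+O(l^{-1/5}\eta_l)\}. \tag{13}
$$

Lemma 2, taken to a sufficiently high order, together with Lemmas 1(c) and 3(b), shows that each $EY^\gamma$ is regular. Hence there are polynomials $P$ and $Q$ of degree at most $d-1<r$, with bounded coefficients, such that
$$
l^{1/5}h_{l,0}=P(l^{-1/5})+O(l^{-r/5}),\qquad l^{1/5}\beta_l=Q(l^{-1/5})+O(l^{-r/5}).
$$
By (13), $(P-Q)(l^{-1/5})=O(l^{-\min(3,r)/5})$. So $P-Q$ has no terms of degree below three.

The $c_j$ are the Lagrange weights for evaluating a polynomial at $n^{-1/5}$ from its values at the $d$ points $(jk)^{-1/5}$. They are bounded and sum to one. For $T$ in (4) we conclude that
$$
n^{1/5}ET=Q(n^{-1/5})+O(\epsilon^r)=n^{1/5}h_{n,0}+O(\epsilon^r+n^{-3/5}). \tag{14}
$$

We turn to the variance. Lemma 2 with $k=0$ and Hölder's inequality give $\operatorname{Var}(T/h_{n,0})=O(\epsilon)$. The orthogonal projection of $\overline T-ET$ on sums of functions of single observations is $n^{-1}\sum_i\pi[T](X_i)$. By (11), the residual has variance at most $\operatorname{Var}(T)\{1/(Np)+m^2/n^2\}$. With (14), this gives
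$$
E\left\{\frac{\tilde h_N}{h_{n,0}}-1-\frac1n\sum_{i=1}^n\frac{\pi[T](X_i)}{h_{n,0}}\right\}^2=O\left\{\epsilon^{2r}+n^{-6/5}+\frac{m^{9/5}}{\min(B,n^2)}\right\}. \tag{15}
$$

For independent blocks,
$$
\pi\Big[\prod_iY_i^{\gamma_i}\Big]=\sum_i\pi[Y_i^{\gamma_i}]\prod_{j\ne i}EY_j^{\gamma_j}.
$$
Thus (12) gives $\|\pi[T]/h_{n,0}\|_f^2=O(\Lambda^2)$. On $\mathcal F_s$ we have $\Lambda^2=O(1+\epsilon^{r-4})$. Since $\epsilon^{r-4}/n\le\epsilon^{2r}+m^{8/5}/n^2$, the bound (5) follows from (15).

For $h_N^*$, apply the same variance argument to $T=(m/n)^{4/5}\hat b_m^4/h_{n,0}^4$. Theorem 1 and Lemma 1(a) give $ET=1+O(\eta)$, and $\eta=O(\epsilon^r)$ when $s\le3$. The inequality $|u^{1/4}-1|\le|u-1|$ for $u\ge0$ then gives (5).

Under the conditions of the last assertion, the right side of (15) is $o(n^{-1})$. The exponents in each monomial of $\Psi$ sum to one, as do the coefficients of $\Psi$ and the $c_j$. Hence (12) gives, for $T$ in (4),
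$$
\frac{\pi[T]}{h_{n,0}}\to-\frac{2\{f^{(4)}-R(f'')\}}{5R(f'')}\quad\text{in }\|\cdot\|_f .
$$
The limit has mean zero and variance $\tau^2$. This gives the limit of the mean squared error, and the central limit theorem completes the proof. ∎

**Proof of Theorem 4.** Since $s>9/4$, the choice $m\asymp B^{5/(4s+1)}$ has $m^2=o(B)$, and hence $m=o(n)$. We can therefore choose $N$ and $p$ with $B/2\le Npm^2\le B$. The upper bound follows from (5).

For the lower bound, let $S\in\mathcal A(B)$ have maximal risk $\varrho^2<\infty$. Let $f_0$ be a smooth compactly supported density equal to $1/4$ on $[-1,2]$. Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $R(\psi)=1/4$. Set
$$
\delta=\frac1{\lceil B^{1/(4s+1)}\rceil},\qquad u_\omega(x)=\delta^s\sum_{j=0}^{1/\delta-1}\omega_j\psi(x/\delta-j),\qquad f_\omega=f_0+u_\omega,
$$
where the $\omega_j$ are independent uniform signs.

For integers $j\ge0$ we have $R(u_\omega^{(j)})=\delta^{2s-2j}R(\psi^{(j)})$, so interpolation bounds the $H^s$ norm of $u_\omega$. Also $R(f_\omega'')\ge R(f_0'')$. Thus $f_0$ and all the $f_\omega$ belong to $\mathcal F_s$ when $L$ and $n$ are large.

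*Separation of the optimal bandwidths.* Let $h$ and $h_\omega$ be the values of $h_{n,0}$ at $f_0$ and $f_\omega$. Use (8) with sample size $n$. Replacing $f_0$ with $f_\omega$ changes $\mu(n^{1/5}h)$ from zero to
$$
-nh\left\{2\int u_\omega(J_h*f_0)+\int u_\omega(J_h*u_\omega)\right\}. \tag{16}
$$
The first integral is smaller than every power of $h$. This is because $\int J=0$, $J$ decreases rapidly, and $f_0$ is constant on $[-1,2]$.

For the second integral, use $-R(K)\varphi_J(\xi)=\sigma_K^4\xi^4+O(\xi^6+\xi^2/n)$. We have $h=o(\delta)$, because $B\le n^2$ and $s>9/4$. So (16) is asymptotic to $nh^5\sigma_K^4R(\psi'')\delta^r/R(K)$, uniformly in $\omega$. By Lemma 1(a), $\mu$ is increasing with bounded derivative on the relevant compact set. Hence, for some $c>0$,
$$
h_\omega\le(1-c\delta^r)h\quad\text{for all }\omega. \tag{17}
$$

*Closeness of the expectations.* Condition for now on the randomization in $S$. The likelihood ratio of the mixture over $\omega$ with respect to $f_0$ is
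$$
\sum_{\alpha\subset\{1,\ldots,n\}}\ell_\alpha,\qquad\ell_\alpha=E_\omega\prod_{i\in\alpha}\frac{u_\omega(X_i)}{f_0(X_i)},
$$
and this is its Hoeffding decomposition under $f_0$.

The Hoeffding component $S_\alpha$ of $S$ vanishes unless $\alpha$ lies within some $I_j$. To see this, take the iterated difference of $S$ obtained by replacing each $X_i$, $i\in\alpha$, with an independent copy. Then $S_\alpha$ is the conditional mean of that difference given $(X_i)_{i\in\alpha}$. If no group contains $\alpha$, the difference is identically zero.

For a group $I$ of size $l$ we have $l^2\le B$. With $\omega'$ an independent copy of $\omega$,
$$
\sum_{\emptyset\ne\alpha\subset I}E_{f_0}\ell_\alpha^2=E\Big(1+\delta^{2s+1}\sum_j\omega_j\omega_j'\Big)^l-1\le e^{l^2\delta^{4s+1}/2}-1\le\frac{l^2}B .
$$
These bounds sum to at most one over the groups. By the Cauchy–Schwarz inequality, the means of $S$ under the mixture and under $f_0$ differ by at most its standard deviation under $f_0$. Averaging over the randomization gives
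$$
|E_\omega E_{f_\omega}S-E_{f_0}S|\le\varrho h .
$$
But $E_{f_0}S\ge(1-\varrho)h$, while $E_{f_\omega}S\le(1+\varrho)(1-c\delta^r)h$ by (17). Therefore $3\varrho\ge c\delta^r$, which gives the first term of (6).

For the second term, compare the centered normal densities with standard deviations $1$ and $1+n^{-1/2}$. Their optimal bandwidths have ratio exactly $1+n^{-1/2}$. The $\chi^2$ divergence between their $n$-fold products is bounded. The same Cauchy–Schwarz argument gives $\varrho\ge c'n^{-1/2}$ for some $c'>0$. ∎

## 5 Appendix B

**Proof of Lemma 1.** By (7),
$$
M(h)=\frac{R(K)}{mh}+\int\{1-\varphi_K(h\xi)\}^2d\nu+O(m^{-1}).
$$
We have $1-\varphi_K(\xi)\asymp\min(\xi^2,1)$. Moreover, a fixed bounded interval carries half of $\int\xi^4d\nu$. The integral is therefore of exact order $\min(h^4,1)$. Since $M_0\ge\epsilon^4$, we obtain $M\asymp M_0$. In particular, $M(h)\le2\inf M$ confines $h/\epsilon$ to a fixed compact subset of $(0,\infty)$.

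The function $\varphi_V(\xi)+\sigma_K^4\xi^4/2$ is $O\{\xi^4\min(1,\xi^2)\}$, and $\varphi_{\mathcal D(K*K)}(\xi)$ is $O(\xi^2)$. Both bounds persist under repeated application of $\xi\partial_\xi$. Substituting in (8) gives the stated approximation of $\mu$ and its derivatives. So $\mu'$ is positive and bounded away from zero on compact sets. The rest of (a) follows, and (b) follows from the inverse function theorem.

For (c), replace $\varphi_V$ and $\varphi_{\mathcal D(K*K)}$ with their Taylor polynomials containing all terms of degree less than $2s$. The errors are $O(|\xi|^{2s})$ on the whole line, also after applying powers of $\xi\partial_\xi$. Thus $\mu(x)=\Pi_f(x,\epsilon)+O(\epsilon^r)$ on compact sets, and likewise for each $x$-derivative. Here $\Pi_f$ is a polynomial with bounded coefficients, and $\Pi_f(x,0)=(x/D)^5-1$.

By the implicit function theorem, the root of $\Pi_f(\cdot,\epsilon)$ near $D$ is a smooth function of $\epsilon$, with derivatives bounded uniformly on $\mathcal F_s$. It differs from $b/\epsilon$ by $O(\epsilon^r)$. Hence $b/\epsilon$ and every $\mu^{(j)}(b/\epsilon)$ are regular. The $t^{(j)}(0)$ are smooth functions of these. ∎

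**Proof of Lemma 2.** Let $g$ be an even Schwartz function and $h\ge1/m$. The centered U-statistic with kernel $g_h(x-y)$ is the sum of a degenerate part and the linear part $2m^{-1}\sum_i\{\ell(X_i)-E\ell(X_i)\}$, where $\ell=g_h*f$. Their $L^q$ norms are, respectively,
$$
O(m^{-1}h^{-1/2})\qquad\text{and}\qquad O(m^{-1/2}\|\ell\|_2+m^{-1}\|\ell\|_\infty). \tag{18}
$$
The second bound is Bernstein's inequality, and it holds for any bounded $\ell\in L^2$.

For the first bound, let $\kappa$ be the degenerate part of $g((x-y)/h)$. It is bounded, and $\sup_yE\kappa(X_1,y)^2=O(h)$. Bernstein's inequality, conditionally on $X_j$, gives
$$
\Big\|\sum_{i<j}\kappa(X_i,X_j)\Big\|_q=O(\sqrt{mh}+1)=O(\sqrt{mh})\quad\text{for each fixed }j .
$$
These sums are martingale differences in $j$. By the inequalities of Burkholder and Minkowski, their total has norm $O(m\sqrt h)$. This proves (18).

We next locate $\hat b_m$. Consider the centered process
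$$
\Delta(h)=CV(h)+\frac2m\sum_if(X_i)-R(f)-M(h).
$$
The linear parts of $\Delta(h)$ and $h\Delta'(h)$ have $\ell=\Gamma_h*f+f$ and $\ell=(\mathcal D\Gamma)_h*f$. In both cases $\ell$ is bounded, and $\|\ell\|_2^2=O\{M_0(h)\}$ by Parseval's identity. By (18),
$$
\frac{\|\Delta(h)\|_q+\|h\Delta'(h)\|_q}{M_0(h)}=O[\{mM_0(h)\}^{-1/2}]=O(m^{-1/10}).
$$
Integrate the derivative of $\Delta/M_0$, using $|hM_0'|\le4M_0$. The supremum of $|\Delta|/M_0$ over $[m^{-1},m]$ then has $L^q$ norm $O(m^{-1/10}\log m)$, for every $q$.

Call an event negligible if its probability is $O(m^{-a})$ for every $a$. The bandwidth $\hat b_m$ minimizes $M+\Delta$. So for each fixed $\theta>0$ we have $M(\hat b_m)\le(1+\theta)M(b)$ outside a negligible event. Note that $\partial_xM(x\epsilon)=R(K)\epsilon^4\mu(x)/x^2$. For small $\theta$, Lemma 1 therefore gives $Y=t(\hat z)$ with $|\hat z|<1/2$. The minimum is interior, and (9) gives $\hat z=Z(\hat z)$.

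By (10) and (18), $\|Z^{(j)}(z)\|_q=O(\epsilon^{1/2})$ uniformly in $|z|\le1/2$. Integrating one further derivative shows that
$$
\zeta=\max_{j\le k+1}\ \sup_{|z|\le1/2}|Z^{(j)}(z)|
$$
also satisfies $\|\zeta\|_q=O(\epsilon^{1/2})$ for every $q$. In particular, $\{\zeta>1/4\}$ is negligible.

When $\zeta\le1/4$, the equation $z=\lambda Z(z)$ has a unique solution $z(\lambda)\in[-1/2,1/2]$ for each $0\le\lambda\le1$, by contraction. Implicit differentiation gives $z^{(j)}(\lambda)=O(\zeta^j)$ for $1\le j\le k+1$. Lagrange's inversion formula states that
$$
\partial_\lambda^j\,\phi(z(\lambda))\big|_{\lambda=0}=\partial_z^{j-1}\{\phi'(z)Z(z)^j\}\big|_{z=0}.
$$
It is an identity between finitely many Taylor coefficients, so it holds for smooth $\phi$ and $Z$. Take $\phi=t^\gamma$. Taylor's theorem in $\lambda$ gives $|\rho_k|\le C\zeta^{k+1}$ outside the negligible events.

On those events $Y^\gamma\le m^{2|\gamma|}$, and the polynomial terms have bounded moments of all orders. By Hölder's inequality, the contribution of those events is smaller than every power of $\epsilon$. ∎

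**Proof of Lemma 3.** Expand $U_1\cdots U_k$ and group the terms by the pattern of equalities among their $2k$ indices. A pattern is a multigraph without loops or isolated vertices. It has $k$ labelled, oriented edges, and edge $i$ carries the kernel $g_i$.

Let $H$ be a connected pattern with $l$ vertices and $e$ edges. Attach independent observations to its vertices. For a vertex $o$, define
$$
W_{H,o}(x)=m^{l-e}E\Big\{\prod_{i\in H}g_i\Big(\frac{X_{i^+}-X_{i^-}}b\Big)\,\Big|\,X_o=x\Big\},\qquad W_H=EW_{H,o}(X_o),
$$
where $i^+$ and $i^-$ are the ends of edge $i$. A pattern $\mathcal P$ with $a$ vertices occurs $(m)_a=m(m-1)\cdots(m-a+1)$ times. Therefore
$$
E(U_1\cdots U_k)=\sum_{\mathcal P}c_{\mathcal P}\prod_HW_H,\qquad c_{\mathcal P}=\frac{(m)_a}{m^a}\Big(\frac m{m-1}\Big)^k=1+O(m^{-1}), \tag{19}
$$
where $H$ runs over the components of $\mathcal P$.

*Bounds for components.* The operator $u\mapsto\int|g_i((\cdot-y)/b)|u(y)f(y)\,dy$ has norm $O(b)$ on both $L^2$ and $L^\infty$. If $e\ge l$, bound the edges outside a spanning tree by constants and integrate along the tree. This gives
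$$
\|W_{H,o}\|_\infty=O(m^{l-e}b^{l-1})=O(\epsilon^{e-1+4(e-l)}). \tag{20}
$$

If $H$ is a tree, first integrate out a leaf other than $o$. This produces a factor $G[g_i]/m$. Use the $L^2$ bound along the path from that leaf to $o$, and the $L^\infty$ bound on the other edges. Then
$$
\|W_{H,o}\|_f=O(\epsilon^{e-1}\Lambda). \tag{21}
$$
If $f^{(4)}$ is bounded and continuous, Taylor's theorem gives $\|G[g_i]\|_\infty=O(1)$. Using $L^\infty$ throughout, we may then replace $\Lambda$ by $1$ in (21).

For a tree with $e\ge2$, delete a leaf with neighbor $o$ and edge $i$, leaving a tree $H'$. By (10) and (21),
$$
W_H=m^{-1}\int W_{H',o}\,G[g_i]\,f=O(\epsilon^{e+3}\Lambda^2)=O(\epsilon^{e-1}\eta). \tag{22}
$$
A single edge has $W_H=EU_i=O(1)$. Thus $W_H=O(\epsilon^{e-1})$ for every connected $H$.

*Part (a).* Replacing each $c_{\mathcal P}$ by one changes the moments by $O(m^{-1})$ and turns (19) into the moment–cumulant relation. The joint cumulant is therefore the sum of $W_H$ over connected patterns on all $k$ edges, plus $O(m^{-1})$. This proves the general bound.

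For $k=2$, the connected patterns are paths, covered by (22), and two double edges. Since $\int f(x)f(x+u)\,dx=R(f)+O(u^2)$, each double edge contributes $bR(f)\int g_1g_2+O(b^3)$.

For $k=3$, there are eight triangles. Since $f'$ is bounded, each contributes $b^2\int f^3\int g_1(g_2*g_3)+O(b^3)$. Trees contribute $O(\epsilon^2\eta)$ by (22), and triple edges contribute $O(\epsilon^6)$ by (20). The remaining patterns consist of a double edge and a pendant edge. Integrating out the leaf bounds each by $O(b\Lambda/m)=O(\epsilon^4)$.

*Part (b).* The $c_{\mathcal P}$ are regular, so it suffices to treat $W_H$. With $u_1=0$, a change of variables gives
$$
W_H=m^{l-e}b^{l-1}\int\prod_{i\in H}g_i(u_{i^+}-u_{i^-})\,\Phi(bu)\,du_2\cdots du_l,\qquad\Phi(u)=\int\prod_{j=1}^lf(x+u_j)\,dx. \tag{23}
$$
Up to a constant, $\Phi$ is the Fourier transform of $\prod_j\varphi_f(\xi_j)$ on the hyperplane $\sum_j\xi_j=0$. On this hyperplane the two largest $|\xi_j|$ are comparable, so
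$$
|\xi|^{2s}\le C\sum_{i<j}|\xi_i|^s|\xi_j|^s .
$$
Apply the Cauchy–Schwarz inequality to factors $i$ and $j$, and use $\varphi_f\in L^1$ for the others. This shows that $|\xi|^{2s}\prod_j|\varphi_f(\xi_j)|$ has a bounded integral over the hyperplane. Hence $\Phi(u)$ equals a polynomial of degree less than $2s$, with bounded coefficients, plus $O(|u|^{2s})$.

By multilinearity we may suppose that each edge carries either some $\mathcal D^jV$ or some $m^{-1}\mathcal D^{j+1}(K*K)$. Move the factors $m^{-1}$ outside the integral in (23). Since $H$ is connected, the product of the kernels has finite absolute moments of all orders. The integral is thus a polynomial in $b$, with bounded coefficients free of $m$, plus $O(b^{2s})$.

If $e\ge l$, or if some edge carried a factor $m^{-1}$, the prefactor is a product of nonnegative powers of $m^{-1}$ and $b$. Then $W_H$ is regular.

Otherwise $H$ is a tree whose kernels all have vanishing moments of orders $0$ to $3$. Taking the edge differences as coordinates shows that the polynomial has no terms of degree below four. The prefactor is $(mb^5)b^{e-5}$, where $e\ge1$ and $mb^5$ is regular. So $W_H$ is again regular, the remainder being $O(b^{2s-4})$.

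*Part (c).* Condition the expansion of $U_1\cdots U_k$ on $X_1=x$. Terms that do not contain the index $1$ are constant in $x$. For each pattern, the index $1$ occupies a given vertex in a fraction $1/m$ of the terms. Up to an additive constant, therefore,
$$
mE(U_1\cdots U_k\mid X_1=x)=\sum_{\mathcal P}c_{\mathcal P}\sum_oW_{H(o),o}(x)\prod_{H\ne H(o)}W_H,
$$
where $H(o)$ is the component containing $o$.

The pattern with $k$ disjoint edges contributes $2\{1+O(m^{-1})\}\sum_iG[g_i]\prod_{j\ne i}EU_j$. Every other pattern has a component with at least two edges. By (20)–(22), it contributes $O(\epsilon\Lambda)$ in $\|\cdot\|_f$, or $O(\epsilon)$ when $f^{(4)}$ is bounded and continuous. Since $EG[g_i](X_1)=EU_i$, centering proves (c). ∎
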